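# Sufficiency of Persistent Excitation Is Undecidable for Linear Systems with Two Quadratic Outputs, or with One Output and Inputs of Fixed Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear system with a quadratic output whose zero-input response is polynomial in time. Theodosis, Berkane and Dimarogonas showed that persistent excitation of the input alone makes a state-affine extension of such a system uniformly observable, provided that a rank condition holds and the state matrix has real eigenvalues. We show, in two settings, that the hypothesis on the eigenvalues cannot be replaced by an exact and checkable one. With one input and one output, it is undecidable whether every persistently exciting input of period $2\pi$ gives uniform observability. With two outputs, the question is undecidable without any periodicity restriction. Both results hold for a fixed rational pair $(A,B)$, so that only the output matrices vary. In the negative instances that we construct, arbitrarily rich multisine inputs leave two trajectories of the plant indistinguishable, so no other observer can help. For one output and unrestricted inputs we prove less: an example with eight states excludes every semialgebraic criterion.

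## 1. Introduction

Whether the state of a nonlinear system can be estimated depends on the input. One therefore looks for conditions of two separate kinds, a structural test on the system and a richness condition on the input, which together guarantee that an observer converges. Systems that can be immersed into state-affine form (Fliess and Kupka, 1983) are natural candidates, because a Kalman-type observer converges once the immersed system is uniformly observable. This approach has been successful in range-based navigation (Batista et al., 2011; Hamel and Samson, 2017).

Theodosis et al. (2021) developed it for systems
$$\dot x=Ax+Bu,\qquad y=\tfrac12x^\top Cx,$$
whose zero-input output is a polynomial of degree less than $m$. Their extension has $m$ additional states. The last proposition of their Section 5 separates the two kinds of conditions. If a certain constant pair $(A,\Gamma)$ is observable and $A$ has real eigenvalues, then Persistence of Excitation (PE) of $(u,\dot u,\dots,u^{(m-1)})$ implies uniform observability.

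The hypothesis on the eigenvalues comes from a lemma of Hamel and Samson, who showed by a planar rotation that the lemma needs it (Hamel and Samson, 2016, Lemma 2.10). Berkane et al. (2023) extended the immersion to arbitrary $A$ and several outputs, taking uniform observability as a hypothesis. Berkane (2026) gave criteria for the uniform observability of time-varying linear systems in terms of excitation on eigenspaces. Applied here, such criteria test one input at a time. They do not identify the systems for which *every* persistently exciting input works.

In this paper we show that no algorithm identifies these systems, in either of the following settings:

- the single-output class of Theodosis et al. (2021), with a scalar input of period $2\pi$;
- the same class with two outputs and an arbitrary scalar input.

All hypotheses of their proposition are kept, except that the eigenvalues of $A$ are imaginary. Every system that we construct is at one of two extremes. Either the PE condition is sufficient as it stands, or no order of excitation is sufficient for any observer.

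Undecidability is known for several other control problems, including reachability with constrained controls (Fijalkow et al., 2019) and stability of polynomial vector fields (Korda, 2026); see also Blondel and Tsitsiklis (2000). The closest results come from computer algebra. An argument of Weil, reported by Boucher (1999), shows that one cannot decide whether a linear differential equation with parameters has a nonzero rational solution for some parameter value. Abramov (2010) proved an analogue for difference equations.

Like these authors, we reduce from Hilbert's tenth problem. In their setting, however, the coefficients may depend nonlinearly on the parameters. Our parameter is an unobservable state. It enters linearly, its components at different frequencies can be switched off independently, and one output supplies only one equation. The main work is to show that, for a real input, this single equation can enforce a whole system of constraints.

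## 2. Preliminaries

### 2.1 Notations

We write $\partial=d/dt$, and a bar denotes complex conjugation. A trigonometric polynomial is a finite sum $\sum c(\nu)e^{i\nu t}$ with real $\nu$. Its frequencies are the $\nu$ with $c(\nu)\ne0$, where $\nu$ and $-\nu$ are counted separately. For a function $c:\theta+\mathbb Z\to\mathbb C$ with $\theta\in\mathbb R$, the *mirror image* of $c$ is
$$c^*(\nu):=\overline{c(-\nu)},\qquad \nu\in-\theta+\mathbb Z .$$
When discussing such a function, intervals are understood to be intersected with its domain.

### 2.2 Observability and excitation

A system $\dot z=\mathcal A(t)z$, $y=\mathcal Cz$ with bounded $\mathcal A$ is *uniformly observable* if there are $\delta,\varepsilon>0$ such that
$$\int_t^{t+\delta}|y(\tau)|^2d\tau\ge\varepsilon|z(t)|^2$$
for every solution and every $t\ge0$.

**Definition 1.** A scalar input $u\in C^k([0,\infty))$ is *PE of order $k$* if $u,\dots,u^{(k)}$ are bounded and there are $\delta,\varepsilon>0$ such that, for all $t\ge0$,
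$$\int_t^{t+\delta}U_kU_k^\top d\tau\ge\varepsilon I_k,\qquad U_k:=(u,\dot u,\dots,u^{(k-1)})^\top. \tag{1}$$

PE of a given order implies PE of every lower order. A real trigonometric polynomial with fewer than $k$ frequencies violates (1), since it solves a constant-coefficient equation of order less than $k$. A periodic one with at least $k$ frequencies solves no such equation, so it is PE of order $k$.

### 2.3 Decision problems

We use two classical results.

**Davis–Putnam–Robinson–Matiyasevich theorem** (Matiyasevich, 1993). There is an integer polynomial $P(a,\kappa_1,\dots,\kappa_s)$ such that the set of $a\in\mathbb N$ for which $P(a,\cdot)$ has no zero in $\mathbb Z^s$ is not recursively enumerable.

**Tarski's theorem** (Tarski, 1951). A subset of $\mathbb R^j$ defined by a first-order formula with rational coefficients is a Boolean combination of sets given by polynomial inequalities with rational coefficients. Such a description can be computed from the formula.

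## 3. Problem formulation

Consider the system
$$\dot x=Ax+Bu,\qquad y_j=\tfrac12x^\top C^{(j)}x,\quad j=1,\dots,q, \tag{2}$$
with $x\in\mathbb R^n$, $u\in\mathbb R$, symmetric matrices $C^{(j)}$, and $q\in\{1,2\}$. For each output matrix $C$, set $C_0=C$ and $C_{i+1}=C_iA+A^\top C_i$.

**Assumption 1.** There is an integer $m$ such that $C_m=0$ for each output matrix. We always take the least such $m$.

Equivalently, all zero-input outputs are polynomials of degree less than $m$. The extension of Theodosis et al. (2021) adds, for each output, the states $z_i=\frac12x^\top C_ix$ with $0\le i<m$. Its homogeneous part is
$$\dot\zeta=A\zeta,\qquad \dot z_i=z_{i+1}+uB^\top C_i\zeta\quad(0\le i<m,\ z_m:=0), \tag{3}$$
with output $z_0$. For $q=2$ there are two chains $(z_i)$ and two outputs.

Differentiating $m$ times gives $z_0^{(m)}=U_m^\top\Gamma\zeta$ for a constant $m\times n$ matrix $\Gamma$. We take $\Gamma$ for the first output.

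**Assumption 2.** The pair $(A,\Gamma)$ is observable.

We study the following two properties of (2).

- $(\mathrm U)$: every input that is PE of order $m$ makes (3) uniformly observable.
- $(\mathrm U_{\rm per})$: every $2\pi$-periodic input that is PE of order $m$ makes (3) uniformly observable.

For $q=1$, the proposition of Theodosis et al. (2021) says that Assumptions 1 and 2 imply $(\mathrm U)$ when $A$ has real eigenvalues. Our main result is the following.

**Theorem 1.** There are rational matrices $A\in\mathbb Q^{n\times n}$ and $B\in\mathbb Q^{n\times1}$, where $A$ has purely imaginary eigenvalues, for which both of these problems are undecidable:

1. Given one rational output matrix satisfying Assumptions 1 and 2, decide whether $(\mathrm U_{\rm per})$ holds.
2. Given two rational output matrices satisfying Assumptions 1 and 2, decide whether $(\mathrm U)$ holds.

In each case the set of positive instances is not even recursively enumerable.

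Thus any sufficient condition that can be verified from a finite certificate misses infinitely many positive instances. Theorem 1 follows from a reduction with a gap.

**Theorem 2.** Let $P\in\mathbb Z[\kappa_1,\dots,\kappa_s]$ have degree at most $E_0$, where $E_0\ge1$, and let $P(0)\ne0$. One can compute rational matrices $A,B,C^{(1)},C^{(2)}$ with the following properties. The pair $(A,B)$ depends only on $(s,E_0)$, and $A$ has purely imaginary eigenvalues. Assumptions 1 and 2 hold both for the output $y_1$ alone and for $(y_1,y_2)$. Moreover:

(a) If $P$ has no integer zero, then the system with output $y_1$ has property $(\mathrm U_{\rm per})$, and the system with outputs $(y_1,y_2)$ has property $(\mathrm U)$.

(b) If $P$ has an integer zero, then for every $k$ there is a $2\pi$-periodic trigonometric polynomial input, PE of order $k$, for which two periodic trajectories of (2) stay at a constant positive distance and produce the same $(y_1,y_2)$.

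In case (b), no estimator driven by $(u,y_1,y_2)$ converges to both trajectories. In the same two settings it is therefore also undecidable whether *some* order of excitation gives uniform observability, or whether some order allows *some* convergent observer.

The minimal immersion of Berkane et al. (2023) is, up to a change of basis, the restriction of (3) to an invariant subspace. Both theorems therefore hold for it as well.

We will use the following description of the unobservable states. Let $x(\cdot)$ be any trajectory of (2) with input $u$. Then $\zeta=e^{At}d$, $z_i=x^\top C_ie^{At}d$ solves (3). The other solutions with the same $\zeta$ change $z_0$ by an arbitrary polynomial of degree less than $m$.

We say that $u$ *hides* $d\neq0$ if $x(t)^\top Ce^{At}d$ is such a polynomial for each output matrix $C$. This does not depend on the choice of $x(\cdot)$. A solution of (3) with $\zeta=0$ and zero output vanishes. Hence (3) has a nonzero solution with zero output if and only if $u$ hides some $d\ne0$.

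## 4. System construction

In this section we build a plant from the following data:

- a number $\omega>0$ and integers $\Lambda\ge0$, $\mu\ge1$, $\ell>\Delta\ge0$;
- polynomial $1\times\mu$ row vectors $Q_0(p),\dots,Q_\Lambda(p)$ of degree at most $\Delta$, such that
$$Q_f(\cdot)\xi\not\equiv0\quad\text{for all } f \text{ and all }\xi\in\mathbb C^\mu\setminus\{0\}. \tag{4}$$

Put $\omega_f=f+\omega$, and define constant complex rows $\pi_{f,j}$ by
$$Q_f(p)=\sum_{j=0}^{\Delta}\big(i(p+\omega)\big)^j\pi_{f,j}.$$
For each $f$, take states $\xi_f\in\mathbb C^\mu$ and $w_{f,0},\dots,w_{f,\ell-1}\in\mathbb C$. With $w_{f,\ell}:=u$ and $\mathbf e=(1,0,\dots,0)^\top$, let
$$
\begin{aligned}
\dot\xi_f&=i\omega_f\xi_f+w_{f,0}\mathbf e,\qquad \dot w_{f,j}=i\omega_fw_{f,j}+w_{f,j+1},\\
y_1+iy_2&=\sum_{f=0}^{\Lambda}\sum_{j=0}^{\Delta}\overline{w_{f,j}}\;\pi_{f,j}\xi_f .
\end{aligned} \tag{5}
$$
In real coordinates this is a system (2). Its matrices are rational if $\omega$ and the coefficients of the $Q_f$ are rational. The pair $(A,B)$ does not depend on the $Q_f$.

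Write $A=A_0+J$, where $A_0$ multiplies the $f$-th block by $i\omega_f$. Then $A_0$ is skew-symmetric, $J$ is nilpotent, and the two commute. The kernel of $J$ is $\{w=0\}$, and we write its elements as $d=(\xi_0,\dots,\xi_\Lambda)$.

Along any trajectory $x(\cdot)$, the function $v_f:=e^{i\omega_ft}\overline{w_{f,0}}$ satisfies
$$v_f^{(j)}=e^{i\omega_ft}\,\overline{w_{f,j}},\qquad v_f^{(\ell)}=e^{i\omega_ft}u,\qquad \partial\big(e^{-i\omega_ft}\xi_f(t)\big)=\overline{v_f}\,\mathbf e. \tag{6}$$
For a constant vector $d=(\xi_0,\dots,\xi_\Lambda)\in\ker J$, polarization of (5) gives
$$\sigma(t):=x(t)^\top\big(C^{(1)}+iC^{(2)}\big)e^{At}d=\sum_{f,j}(\pi_{f,j}\xi_f)\,v_f^{(j)}(t). \tag{7}$$
Consequently, for $u\in C^\Delta$,
$$\sigma^{(\ell)}=\mathcal L_du:=\sum_{f,j}(\pi_{f,j}\xi_f)\,\partial^j\big(e^{i\omega_ft}u\big). \tag{8}$$
The operator $\mathcal L_d$ acts on exponentials by
$$\mathcal L_de^{i\nu t}=\sum_fQ_f(\nu+f)\xi_f\;e^{i(\nu+f+\omega)t}. \tag{9}$$

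**Lemma 1.** With output $y_1$, or with outputs $(y_1,y_2)$, system (5) satisfies Assumptions 1 and 2, and $\ell-\Delta\le m\le2\ell$.

*Proof.* For $u=0$, (6) shows that $v_f$ and $e^{-i\omega_ft}\xi_f(t)$ are polynomials of degrees at most $\ell-1$ and $\ell$. The outputs therefore have degree at most $2\ell-1$.

For the lower bound, take a free trajectory with $v_0=\alpha t^{\ell-1}$, and take $d\in\ker J$ with only $\xi_0$ nonzero. By (4) and (7), $\operatorname{Re}\sigma$ has degree at least $\ell-1-\Delta$ for a suitable $\alpha\in\mathbb C$. Hence $m\ge\ell-\Delta$.

Suppose that $(A,\Gamma)$ is not observable. Its unobservable subspace then contains a nonzero $d\in\ker J$ supported on a single block $f$. Every smooth input hides this $d$ from $y_1$, so $\operatorname{Re}\mathcal L_du$ is always a polynomial. By (4) and (9), this fails for $u=\cos\nu t$ with $\nu$ large. ∎

The next lemma is a Hautus-type reduction to eigenvectors, in the spirit of Hamel and Samson (2016) and Berkane (2026).

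**Lemma 2.** Let $u$ be PE of order $k\ge\Delta+1$, and suppose that the extension (3) of (5) is not uniformly observable. Then there are a nonzero $d\in\ker J$ and a real function $u_*\in C^{k-1}(\mathbb R)$ such that:

- $u_*,\dots,u_*^{(k-1)}$ are bounded and $u_*$ satisfies (1);
- $u_*$ is $2\pi$-periodic if $u$ is;
- $\operatorname{Re}\mathcal L_du_*$ is constant if $q=1$, and $\mathcal L_du_*$ is constant if $q=2$.

*Proof.* Let $\mathcal H$ be the set of limits, in $C^{k-1}_{\rm loc}(\mathbb R)$, of translates $u(t_j+\cdot)$ with $t_j\to\infty$. By the Arzelà–Ascoli theorem, $\mathcal H$ is nonempty and compact, and it is invariant under translation. Its elements have the first two properties.

For each $j$, the transition matrices of (3) over times at most $j$ are uniformly bounded. Uniform observability fails for $\delta=2j$. Hence there are $t_j\ge j$ and a solution with unit norm at $t_j$ whose output has $L^2$ norm at most $1/j$ on $[t_j-j,t_j+j]$. Translating by $t_j$ and passing to a subsequence, we obtain $u_1\in\mathcal H$ and a nonzero solution with zero output on $\mathbb R$. Thus $u_1$ hides some $d_1\ne0$.

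For every $\tau$, the input $u_1(\tau+\cdot)$ hides $d_\tau:=e^{A\tau}d_1/|e^{A\tau}d_1|$. Moreover,
$$|Jd_\tau|=\frac{|Je^{J\tau}d_1|}{|e^{J\tau}d_1|}\to0\qquad(\tau\to\infty),$$
because $Je^{J\tau}d_1$ is the derivative of the nonzero vector polynomial $e^{J\tau}d_1$.

Let $(u_*,d)$ be a limit point of these pairs as $\tau\to\infty$. Then $u_*\in\mathcal H$, $|d|=1$ and $Jd=0$. The trajectory with $x(0)=0$ depends continuously on the input, and the polynomials of degree less than $m$ form a closed set. Therefore $u_*$ hides $d$.

By (8), $\operatorname{Re}\mathcal L_du_*$ is a polynomial, and so is $\operatorname{Im}\mathcal L_du_*$ if $q=2$. These functions are bounded, so they are constant. ∎

## 5. Encoding a Diophantine equation

By (9), the equation $\mathcal L_du=0$ is a recurrence for the Fourier coefficients of $u$. We now choose the $Q_f$ so that this recurrence has arbitrarily rich real solutions exactly when $P$ has an integer zero.

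Fix $P$ as in Theorem 2, and put
$$\omega=\tfrac13,\qquad N=2s+4,\qquad M=N-1,\qquad E=E_0N^{s+1},\qquad \mu=\tbinom{N+E}{N}-1 .$$
The first step is the standard linearization of a polynomial equation by its monomials.

**Lemma 3.** One can compute a rational matrix polynomial $\chi(p)$, with $\mu$ columns and degree at most $N$, such that $\chi(\cdot)\xi\not\equiv0$ for all $\xi\ne0$, and such that the following are equivalent for distinct real numbers $\nu_1,\dots,\nu_N$:

(i) there is $\xi\in\mathbb C^\mu\setminus\{0\}$ with $\chi(\nu_j)\xi=0$ for all $j$;

(ii) $P(\nu_{i_1}-\nu_{i_0},\dots,\nu_{i_s}-\nu_{i_0})=0$ for some $i_0,\dots,i_s\in\{1,\dots,N\}$.

*Proof.* The product of all $N^{s+1}$ expressions in (ii) is a symmetric polynomial in the $\nu_j$ of degree at most $E$. It therefore equals $\Psi(a_0,\dots,a_{N-1})$, where
$$\prod_j(p-\nu_j)=p^N+\sum_{j<N}a_jp^j$$
and $\Psi\in\mathbb Z[Y_0,\dots,Y_{N-1}]$ has degree at most $E$. Since $P(0)\ne0$, we have $\Psi(0)\ne0$.

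Consider the linear functionals $\xi$ on the polynomials in $Y$ of degree at most $E$ that satisfy $\xi(\Psi)=0$. Their values on the nonconstant monomials identify them with $\mathbb C^\mu$. For each monomial $Y^\gamma$ of degree less than $E$, let $\chi(p)\xi$ have the entry
$$\xi(Y^\gamma)\,p^N+\sum_{j<N}\xi(Y^\gamma Y_j)\,p^j .$$
The value of $\xi$ on every monomial occurs among these coefficients. Hence $\chi(\cdot)\xi\equiv0$ only if $\xi=0$.

All entries vanish at $\nu_1,\dots,\nu_N$ if and only if $\xi(Y^\gamma Y_j)=a_j\xi(Y^\gamma)$ for all $\gamma$ and $j$. This says that $\xi$ is a multiple of evaluation at $a$. A nonzero multiple annihilates $\Psi$ if and only if $\Psi(a)=0$, which is (ii). ∎

We need the following constants. Only the order in which they are chosen matters, and all of them depend only on $(s,E_0)$:
$$
\begin{aligned}
&h=M\mu,\qquad K_0=1+h(\mu+1)+M+N,\qquad F=(K_0+3)h,\qquad \Lambda=F+M,\\
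&K=1+2\mu(\Lambda+1)+\Lambda+N,\qquad L=(N+1)(\Lambda+1)+M,\\
&W=(K+1)(L+F+1),\qquad W_1=2W+\Lambda+3,\\
&D=2W_1+F,\qquad \Delta=D+N,\qquad N_0=(\Delta+1)(W_1+1).
\end{aligned}
$$

Let $\beta_l=(-1)^l\binom Ml$. For $d=(\xi_0,\dots,\xi_\Lambda)$ and $c:\theta+\mathbb Z\to\mathbb C$, define the *residuals*
$$R(g,\nu):=\chi(\nu)\sum_{l=0}^M\beta_l\,c(\nu-l)\,\xi_{g+l},\qquad 0\le g\le F. \tag{10}$$
If all $\xi_f$ are equal to some $\xi\neq0$, the residuals vanish exactly when the $M$-th difference of $c$ is supported on the zeros of $\chi(\cdot)\xi$. For a nonzero $c$ with finite support, this will require $N$ zeros in $\theta+\mathbb Z$, so that Lemma 3 applies.

We would like to impose $R\equiv0$, but the output supplies only one scalar equation at each frequency. We therefore choose real polynomial row vectors $S_0(p),\dots,S_F(p)$ of degree at most $D$, and set
$$Q_f(p):=\sum_{\substack{g+l=f\\0\le g\le F,\ 0\le l\le M}}\beta_l\,S_g(p)\,\chi(p-g). \tag{11}$$
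The recurrence at the point $p$ is then
$$\sum_{f=0}^{\Lambda}Q_f(p)\xi_f\;c(p-f)=\sum_{g=0}^FS_g(p)\,R(g,p-g)=0. \tag{12}$$

We use three terms.

- A point $p$ is *active* if $R(g,p-g)\ne0$ for some $g$.
- A point $\nu$ is a *defect* if $R(g,\nu)\ne0$ for some $g$.
- The vector $d$ is *recurrent* if there are complex numbers $\tau_0\ne0,\tau_1,\dots,\tau_h=1$ such that $\sum_{j=0}^h\tau_j\xi_{f+j}=0$ for $0\le f\le\Lambda-h$.

The next lemma limits the cancellations that can occur in (12). It is proved in the appendix by counting dimensions.

**Lemma 4.** One can compute $S_0,\dots,S_F$ with rational coefficients such that (4) holds, and such that the following hold for every $d\ne0$, every $\theta\in\mathbb R$ and every $c:\theta+\mathbb Z\to\mathbb C$.

(i) Let $I$ consist of $W$ consecutive points of $\theta+\mathbb Z$ outside $[-1,\Lambda+1]$. If $c$ satisfies (12) on $I$ and $c^*$ satisfies (12) on $\Lambda-I$, then at most $K$ points of $I$ are active for $c$.

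(ii) Let $d$ be recurrent, and let $a,b\in\theta+\mathbb Z$ with $0\le b-a\le2W_1$. Suppose that $b$ is a defect and that $[a-F,a-1]\cup[b+1,b+F]$ contains no defect. Then (12) fails at two or more points of $[a,b+F]$.

Fix these weights. Call $c$ a *mirrored solution* for $d$ if $c(\nu)\to0$ as $|\nu|\to\infty$, and both $c$ and $c^*$ satisfy (12) at every point $p\ne-\omega$ of their domains. The exception at $-\omega$ accounts for the constant in Lemma 2.

**Proposition 1.**

(a) Suppose that $P$ has no integer zero. For each $d\ne0$ there is a set $\mathcal Z(d)\subset\mathbb R$ of at most $N_0$ points that contains the support of every mirrored solution for $d$, for every $\theta$.

(b) Suppose that $P$ has an integer zero. For each $k$ there are $d\ne0$ and a real, even, finitely supported function $c$ on $\mathbb Z$ that has at least $k$ nonzero values and satisfies (12) everywhere.

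*Proof of (a).* Let $f_0$ be the least index with $\xi_{f_0}\neq0$. Define
$$\mathcal Z(d):=\{p-f_0+j:\ p\in\mathbb R,\ (p+\omega)Q_{f_0}(p)\xi_{f_0}=0,\ j=0,\dots,W_1\}.$$
By (4), this set has at most $N_0$ elements. Let $c$ be a mirrored solution whose support is not contained in $\mathcal Z(d)$. We will produce an integer zero of $P$.

*Step 1: there are long runs without defects.* Any $W_1$ consecutive points contain a set $I$ as in Lemma 4(i). Neither $I$ nor $\Lambda-I$ contains $-\omega$, so at most $K$ points of $I$ are active. By the choice of $W$, the set $I$ contains $L+F$ consecutive inactive points. None of the first $L$ of these is a defect.

Call $L$ consecutive points without a defect a *clean run*. We have shown that any $W_1$ consecutive points contain a clean run.

*Step 2: some clean run carries many nonzero values.* Suppose that, in every clean run, $c$ has at most $N$ nonzero values among the first $L-M=(N+1)(\Lambda+1)$ points. Then any $W_1$ consecutive points contain $\Lambda+1$ consecutive zeros of $c$.

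Let $c(\nu)\ne0$. Choose such a string of zeros among the $W_1$ points preceding $\nu$, and let $\nu'$ be the first point of the support after it. Then $0\le\nu-\nu'\le W_1$. At $p=\nu'+f_0$, the left side of (12) is $Q_{f_0}(p)\xi_{f_0}\,c(\nu')$. Thus $p=-\omega$ or $Q_{f_0}(p)\xi_{f_0}=0$, and so $\nu\in\mathcal Z(d)$. Since $\nu$ was any point of the support, this contradicts the choice of $c$.

Hence there are distinct points $\nu_0,\dots,\nu_N$ with $c(\nu_j)\ne0$ such that neither $\nu_j$ nor $\nu_j+M$ is a defect.

*Step 3: $d$ is recurrent.* By Lemma 3, the values of $\chi(\cdot)\xi$ at $N+1$ distinct points determine $\xi$ linearly. The equations $R(g,\nu_j)=0$ therefore express $\xi_g$ as a linear function of $\xi_{g+1},\dots,\xi_{g+M}$. Likewise, the equations $R(g,\nu_j+M)=0$ express $\xi_{g+M}$ as a linear function of $\xi_g,\dots,\xi_{g+M-1}$. Neither function depends on $g$.

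Put $\Xi_g=(\xi_g,\dots,\xi_{g+M-1})\in\mathbb C^h$. There are then matrices $T,T'$ with
$$\Xi_{g+1}=T\Xi_g,\qquad \Xi_g=T'\Xi_{g+1},\qquad 0\le g\le F .$$
The span $V$ of $\Xi_0,\dots,\Xi_{h-1}$ is $T$-invariant by the Cayley–Hamilton theorem. Since $T'T$ is the identity on $V$, the restriction $T|_V$ is invertible. Its characteristic polynomial, multiplied by a power of $X-1$ to reach degree $h$, supplies the required coefficients $\tau_j$.

*Step 4: all residuals vanish.* Suppose that there is a defect. By Step 1, there is a clean run among the $W_1$ points on each side of it. Let $a$ be the first point after the left run, and let $b$ be the last defect before the right run. Since $L\ge F$, Lemma 4(ii) shows that (12) fails at two points. This is impossible for a mirrored solution. Therefore $R\equiv0$.

*Step 5: reduction to a geometric sequence.* Extend $(\xi_f)$ to all $f\in\mathbb Z$ by its recurrence. The shifts of this sequence by $0,\dots,h-1$ span a nonzero space on which the shift acts invertibly. This space contains an eigenvector of the shift, that is, a sequence $(\rho^f\xi)$ with $\rho\ne0$ and $\xi\ne0$. We choose $\rho$ and $\xi$ once, using only $d$ and this recurrence.

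The corresponding linear combination of the equations $R(g,\nu)=0$, $0\le g<h$, is
$$\eta(\nu)\,\chi(\nu)\xi=0,\qquad \eta(\nu):=\sum_{l=0}^M\beta_l\rho^l\,c(\nu-l). \tag{13}$$
In particular, $\eta$ has finite support.

*Step 6: $c$ has finite support.* The function $c^*$ is also a mirrored solution. If its support lies in $\mathcal Z(d)$, there is nothing to prove. Otherwise Steps 1–4 apply to $c^*$, and (13) holds for $c^*$ with the same $\rho$ and $\xi$.

Since $\eta$ has finite support, $\rho^{-j}c(\theta+j)$ agrees with a polynomial in $j$ near $+\infty$, and with a polynomial near $-\infty$. The same is true of $\rho^{-j}c^*(-\theta+j)$. Both $c$ and $c^*$ tend to zero. If $|\rho|\ge1$, both must therefore vanish near $+\infty$. If $|\rho|\le1$, both must vanish near $-\infty$. In either case $c$ vanishes near both ends.

*Step 7: an integer zero.* The Laurent polynomial
$$\sum_\nu\eta(\nu)X^{\nu-\theta}=(1-\rho X)^M\sum_\nu c(\nu)X^{\nu-\theta}$$
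is nonzero and has a root of multiplicity at least $M$ at $1/\rho$. Applying powers of $X\,d/dX$ at that root gives
$$\sum_\nu\eta(\nu)\rho^{\theta-\nu}(\nu-\theta)^j=0,\qquad 0\le j<M.$$
Vandermonde matrices are invertible, so $\eta$ has at least $M+1=N$ nonzero values. (This is Hajós' lemma on sparse polynomials.)

By (13), $\chi(\cdot)\xi$ vanishes at $N$ distinct points of $\theta+\mathbb Z$. Their differences are integers, so Lemma 3 gives an integer zero of $P$. This contradiction proves (a).

*Proof of (b).* Let $P(\kappa)=0$ with $\kappa\in\mathbb Z^s$. Since $M$ is odd, the reflection $\nu\mapsto M-\nu$ has no fixed point in $\mathbb Z$. Choose a set of $2s+2$ integers that is invariant under this reflection and contains $0,\kappa_1,\dots,\kappa_s$. Add one more reflected pair, whose smaller member $\nu_1$ is at least $k$ below all the other points. Call the resulting set $\Sigma$. It has $N$ elements.

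Let $\eta$ be the weights of the divided difference on $\Sigma$:
$$\eta(\nu)=\prod_{\nu'\in\Sigma\setminus\{\nu\}}(\nu-\nu')^{-1}\quad(\nu\in\Sigma),\qquad \eta(\nu)=0\quad(\nu\notin\Sigma).$$
Then $\sum_\nu\eta(\nu)\nu^j=0$ for $j<M$. Hence
$$\sum_\nu c(\nu)X^\nu:=(1-X)^{-M}\sum_\nu\eta(\nu)X^\nu$$
is a real Laurent polynomial. The identity $\eta(M-\nu)=(-1)^M\eta(\nu)$ shows that it is invariant under $X\mapsto1/X$, so $c$ is even. Expanding $(1-X)^{-M}$ in a power series gives
$$c(\nu_1+j)=\eta(\nu_1)\tbinom{j+M-1}{M-1}\ne0,\qquad 0\le j<k.$$

By Lemma 3, there is $\xi\ne0$ such that $\chi(\cdot)\xi$ vanishes on $\Sigma$. For $d=(\xi,\dots,\xi)$ we obtain $R(g,\nu)=\eta(\nu)\chi(\nu)\xi=0$ for all $g$ and $\nu$. Thus (12) holds everywhere. ∎

## 6. Uniform observability analysis

Take the plant (5) with $\omega=\frac13$, the rows (11), and $\ell=\Delta+N_0+1$. By Lemma 1, Assumptions 1 and 2 hold, and for either choice of outputs
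$$m\ge N_0+1\ge\Delta+2. \tag{14}$$
We first transfer Proposition 1(a) from sequences to bounded functions, which need not be periodic.

**Proposition 2.** Suppose that $P$ has no integer zero, and let $d\ne0$. Every bounded real function $u\in C^{\Delta+1}(\mathbb R)$ for which $\mathcal L_du$ is constant is a trigonometric polynomial with at most $N_0$ frequencies.

*Proof.* Let $\mathcal V$ be the complex vector space of functions $\varphi\in C^{\Delta+1}([0,2\pi])$ such that
$$\partial\mathcal L_d\varphi=\partial\mathcal L_d\bar\varphi=0 .$$
By (4) and (9), $\partial\mathcal L_d$ is a nonzero differential operator with analytic coefficients. Its leading coefficient has finitely many zeros in $[0,2\pi]$. A solution is determined by finitely many initial values on each of the remaining intervals, so $\mathcal V$ has finite dimension.

Let $H_0\varphi$ and $H_1\varphi$ be the vectors $(\varphi,\dots,\varphi^{(\Delta+1)})$ evaluated at $0$ and at $2\pi$. Translation by $2\pi$ multiplies the coefficients of $\mathcal L_d$ by the constant $e^{2\pi i\omega}$. The functions $u_j:=u(2\pi j+\cdot)$, $j\in\mathbb Z$, therefore form a bounded sequence in $\mathcal V$, and
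$$H_0u_{j+1}=H_1u_j. \tag{15}$$

Let $\lambda=e^{2\pi i\theta}$ with $\theta\in\mathbb R$, and let $\varphi\in\ker(\lambda H_0-H_1)$. The rule $\varphi(t+2\pi)=\lambda\varphi(t)$ extends $\varphi$ to a $C^{\Delta+1}$ function on $\mathbb R$. Its Fourier coefficients $c(\nu)$, $\nu\in\theta+\mathbb Z$, tend to zero, and those of $\bar\varphi$ are given by $c^*$. By (9), the coefficient of $e^{i(p+\omega)t}$ in $\partial\mathcal L_d\varphi$ is $i(p+\omega)$ times the left side of (12). Hence $c$ is a mirrored solution. By Proposition 1(a), $\varphi$ is a trigonometric polynomial with frequencies in $\mathcal Z(d)$.

In particular, $\lambda H_0-H_1$ is injective when $\theta\notin\mathcal Z(d)+\mathbb Z$. Some minor of size $\dim\mathcal V$ of this pencil is therefore a nonzero polynomial in $\lambda$. Multiplying the corresponding rows of (15) by the adjugate matrix shows that $(u_j)$ satisfies a nontrivial linear recurrence with constant scalar coefficients.

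A bounded two-sided solution of such a recurrence is a finite sum $u_j=\sum_\lambda\lambda^j\varphi_\lambda$ over distinct $\lambda$ of modulus one. Substitution in (15) gives $\varphi_\lambda\in\ker(\lambda H_0-H_1)$. Hence $u$ is a sum of trigonometric polynomials with frequencies in $\mathcal Z(d)$. ∎

*Proof of Theorem 2.* The matrices are rational and computable. The pair $(A,B)$ depends only on $\Lambda,\mu,\ell$, hence only on $(s,E_0)$, and the eigenvalues of $A$ are $\pm i\omega_f$.

(a) Suppose that $u$ is PE of order $m$ and that (3) is not uniformly observable. If $q=1$, suppose also that $u$ is $2\pi$-periodic. Take $u_*$ and $d$ from Lemma 2 with $k=m$.

If $q=2$, then $\mathcal L_du_*$ is constant. If $q=1$, its real part is constant, and periodicity gives
$$(\mathcal L_du_*)(t+2\pi)=e^{2\pi i/3}(\mathcal L_du_*)(t).$$
A complex number whose three rotations by multiples of $2\pi/3$ have the same real part is zero. Hence $\mathcal L_du_*=0$ in this case.

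In both cases, Proposition 2 and (14) show that $u_*$ is a trigonometric polynomial with fewer than $m$ frequencies. This contradicts (1).

(b) Take $c$ and $d$ from Proposition 1(b), and let $u=\sum c(\nu)e^{i\nu t}$. This input is real, $2\pi$-periodic and PE of order $k$. By (9) and (12), $\mathcal L_du=0$.

All frequencies of $e^{i\omega_ft}u$ lie in $\frac13+\mathbb Z$. We can therefore perform every integration in (6) with zero mean, which gives a periodic trajectory $x(\cdot)$. For this trajectory, the function $\sigma$ in (7) is a trigonometric polynomial without constant term. By (8), $\sigma^{(\ell)}=0$, so $\sigma=0$.

The two trajectories $x(t)\pm e^{At}d$ are $6\pi$-periodic and stay at distance $2|d|$. Their values of $y_1+iy_2$ differ by $2\sigma=0$. ∎

*Proof of Theorem 1.* Take the polynomial $P(a,\kappa)$ of Section 2.3, and let $E_0$ be its degree. If $P(a,0)=0$, then $P(a,\cdot)$ has an integer zero. For every other $a$, apply Theorem 2 to $P(a,\cdot)$. The resulting systems all have the same pair $(A,B)$.

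In case (b), the input with $k=m$ hides $d$, so $(\mathrm U_{\rm per})$ and $(\mathrm U)$ both fail. Thus each of the two properties in Theorem 1 holds exactly when $P(a,\cdot)$ has no integer zero. The set of such $a$ is not recursively enumerable. ∎

For a *given* trigonometric polynomial input, (12) is a finite linear system in $d$. Theorem 1 is therefore consistent with the known criteria that test one input. The undecidability comes from the quantifier over inputs.

## 7. Example

Theorem 1 leaves out property $(\mathrm U)$ for one output. The following example shows that this property also depends on arithmetic. For a real parameter $\lambda>0$, consider the system with four complex states
$$
\begin{aligned}
&\dot\xi=i\xi+w_0,\qquad \dot w_0=iw_0+w_1,\qquad \dot w_1=iw_1+w_2,\qquad \dot w_2=iw_2+u,\\
&y=\operatorname{Re}\big((\lambda\overline{w_0}+\overline{w_2})\,\xi\big).
\end{aligned} \tag{16}
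$$
This is (5) with $\omega=1$, $\Lambda=0$, $\mu=1$, $\Delta=2$, $\ell=3$ and $Q_0(p)=\lambda-(p+1)^2$. By Lemma 1, Assumptions 1 and 2 hold and $m\le6$. A free trajectory with $v_0=t^2$ has an output with leading term $\lambda t^5/3$, so $m=6$.

**Proposition 3.** For system (16), the following hold.

(a) If $\sqrt\lambda$ is not an integer, every input that is PE of order $3$ gives uniform observability.

(b) If $\sqrt\lambda=k$ is an integer, every input that is PE of order $\max\{3,k+1\}$ gives uniform observability. The input $u=\sin kt/\sin t$ is PE of order $k$ and does not.

In particular, $(\mathrm U)$ holds if and only if $\lambda\notin\{6^2,7^2,8^2,\dots\}$.

*Proof.* Put $k=\sqrt\lambda$. For $d=\xi$ and real $u$,
$$\operatorname{Re}\mathcal L_du=(\partial^2+k^2)\big(\operatorname{Re}(\xi e^{it})\,u\big).$$
Suppose that uniform observability fails for an input that is PE of order at least $3$. After a time shift, Lemma 2 gives a continuous function $u_*$, satisfying (1) with the same order, such that
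$$u_*(t)\sin t=\alpha_0+\alpha_+e^{ikt}+\alpha_-e^{-ikt}. \tag{17}$$
The right side must vanish on $\pi\mathbb Z$.

If $k\notin\mathbb Z$, the numbers $1$, $e^{i\pi k}$ and $e^{-i\pi k}$ are distinct. All three coefficients then vanish, so $u_*=0$, which contradicts (1). This proves (a).

Let $k$ be an integer. If $k$ is odd, the conditions at $0$ and $\pi$ give $\alpha_0=0$. For either parity, the right side of (17) is thus $e^{-ikt}$ times a polynomial in $e^{2it}$ of degree at most $k$ that vanishes at $1$. The frequencies of $u_*$ therefore lie among the $k$ numbers $1-k,3-k,\dots,k-1$. This contradicts (1) for any order greater than $k$.

Finally, $u=\sin kt/\sin t$ has exactly these $k$ frequencies. For $\xi=-i$ we have
$$\operatorname{Re}\mathcal L_du=(\partial^2+k^2)\sin kt=0 .$$
By (8), $\operatorname{Re}\sigma$ is a polynomial of degree less than $3$, so $u$ hides $d$. ∎

The output matrix of (16) is affine in $\lambda$, and a semialgebraic subset of the line is a finite union of points and intervals. Hence, already for $n=8$, no finite combination of rank conditions, polynomial inequalities or matrix inequality feasibility conditions on $(A,B,C)$ characterizes $(\mathrm U)$. The example also shows that the least sufficient order of excitation, even when it is finite, has no bound in terms of $n$ and $m$.

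## 8. Conclusion

With real eigenvalues, a rank test guarantees that persistent excitation of the input is sufficient for the observer of Theodosis et al. (2021). With imaginary eigenvalues, sufficiency is undecidable for one output and inputs of period $2\pi$, and for two outputs and arbitrary inputs. For one output and arbitrary inputs we have excluded semialgebraic criteria, but decidability remains open.

The systems in the reduction have a very large fixed dimension, are not controllable, and have indefinite output matrices. Controllable plants and positive semidefinite outputs, such as squared ranges, are therefore natural classes in which an exact test may still exist.

## Appendix A. Proof of Lemma 4

Each assertion of the lemma involves only boundedly many values of $c$, and only one real number is needed to locate them. After splitting complex numbers into real and imaginary parts, each assertion is a first-order condition, with rational coefficients, on the coefficients of $S=(S_0,\dots,S_F)$. By Tarski's theorem, the set of admissible $S$ has a computable description by signs of rational polynomials.

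We will show that this set contains every $S$ whose real coefficients are algebraically independent over $\mathbb Q$. No nonzero rational polynomial vanishes at such a point, so the set contains a neighbourhood of it. It therefore contains a rational point, which can be found by enumeration.

Fix $S$ with algebraically independent coefficients. We use the following counting principle.

> Let $\mathbb K\subset\mathbb C$ be a finitely generated field, and let $p_1,\dots,p_r\in\mathbb K$ be distinct, with $r\le D+1$. Suppose that $S(p_j)\mathbf v_j=0$ for nonzero vectors $\mathbf v_j$ with entries in $\mathbb K$. Then $r\le\operatorname{trdeg}_{\mathbb Q}\mathbb K$.

Indeed, by polynomial interpolation these are $r$ independent linear equations over $\mathbb K$ in the coefficients of $S$. If $S$ has $n_S$ coefficients, then
$$n_S\le\operatorname{trdeg}_{\mathbb Q}\mathbb K(S)\le\operatorname{trdeg}_{\mathbb Q}\mathbb K+n_S-r .$$
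Equation (12) at an active point $p$ is a relation of this form, with $\mathbf v=(R(g,p-g))_{g=0}^F$.

*Proof of (4).* Suppose that $Q_f(\cdot)\xi\equiv0$ with $\xi\ne0$. Choose an index $g$ occurring in (11), and choose $\mu+1$ integers $p$ with $\chi(p-g)\xi\ne0$. The equations $Q_f(p)\xi=0$ are $\mu+1$ relations of the above form over $\mathbb Q(\xi)$. This field has transcendence degree at most $\mu$, a contradiction.

*Proof of (i).* Write $I=\{a+1,\dots,a+W\}$. The sets $I$ and $\Lambda-I$ lie on opposite sides of $[-1,\Lambda+1]$, so they are disjoint. Let $\alpha$ be the number of points of $I$ that are active for $c$. Let $\alpha^*$ be the number of points of $\Lambda-I$ that are active for $c^*$.

Let $\mathbb K$ be generated by $a$, the entries of $d$ and $\bar d$, and the $W+\Lambda$ values of $c$ on $[a+1-\Lambda,a+W]$. The equations for $c$ on $I$ are relations over $\mathbb K$. So are the complex conjugates of the equations for $c^*$ on $\Lambda-I$, because $S$ and $\chi$ are real and
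$$\overline{c^*(\Lambda-p-f)}=c(p-\Lambda+f).$$
Since $2W\le D$, the counting principle gives
$$\alpha+\alpha^*\le\operatorname{trdeg}_{\mathbb Q}\mathbb K. \tag{A.1}$$

Let $f_0$ be the least index with $\xi_{f_0}\ne0$, and put $g=\min\{f_0,F\}$. Then
$$R(g,p-g)=\beta_{f_0-g}\,c(p-f_0)\,\chi(p-g)\xi_{f_0}+(\text{terms involving earlier values of }c).$$
The vector $\chi(p-g)\xi_{f_0}$ vanishes for at most $N$ values of $p$. At every other inactive point $p\in I$, this formula expresses $c(p-f_0)$ rationally in terms of $a$, $d$ and earlier values of $c$ among the generators. At most $\Lambda+N+\alpha$ values of $c$ remain, so
$$\operatorname{trdeg}_{\mathbb Q}\mathbb K\le1+2\mu(\Lambda+1)+\Lambda+N+\alpha=K+\alpha .$$
The same argument applies to the conjugated residuals of $c^*$. It eliminates the same list of values of $c$ in the opposite order, and gives $\operatorname{trdeg}_{\mathbb Q}\mathbb K\le K+\alpha^*$. Together with (A.1), this last bound yields $\alpha\le K$.

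*Proof of (ii).* Since $d$ is recurrent and nonzero, $f_0<h$. The entries of $d$ are polynomials in $\tau_0,\dots,\tau_{h-1}$ and the entries of $\xi_0,\dots,\xi_{h-1}$. They therefore generate a field of transcendence degree at most $h(\mu+1)$.

Let $\mathbb K$ be generated by $a$, the entries of $d$, and the values of $c$ on $[a-M,b]$. By the hypothesis on the defects, the equations (12) on $[a,b+F]$ involve only residuals $R(g,\nu)$ with $\nu\in[a,b]$. They are thus relations over $\mathbb K$.

Let $\alpha$ be the number of $\nu\in[a,b]$ with $R(f_0,\nu)\ne0$. At every other $\nu\in[a,b]$ with $\chi(\nu)\xi_{f_0}\ne0$, the equation $R(f_0,\nu)=0$ determines $c(\nu)$ rationally from $a$, $d$ and the preceding $M$ values. Hence
$$\operatorname{trdeg}_{\mathbb Q}\mathbb K\le1+h(\mu+1)+M+N+\alpha=K_0+\alpha. \tag{A.2}$$

We now count the active points. Each of the $\alpha$ values of $\nu$ above gives an active point $\nu+f_0<b+h$.

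The sequence $g\mapsto R(g,b)$ is nonzero, because $b$ is a defect. By (10), it satisfies the same recurrence as $(\xi_f)$, and this recurrence can be solved in both directions. It therefore cannot vanish at $h$ consecutive indices. Each of the blocks
$$\{jh,\dots,jh+h-1\}\subset[0,F],\qquad j=1,\dots,K_0+2,$$
thus gives a further active point $b+g\ge b+h$.

The interval $[a,b+F]$ has at most $D+1$ points, and at least $\alpha+K_0+2$ of them are active. By (A.2) and the counting principle, (12) holds at no more than $K_0+\alpha$ of the active points. It therefore fails at two or more of them. ∎
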